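# The largest Hessian spaces for the S-lemma with non-homogeneous functions: Sharp bounds via Euclidean Jordan algebras

Claude

*Autonomous unpublished manuscript*

**Keywords:** Non-convex quadratic inequality systems; Generalized S-lemma; Simultaneous diagonalizability; Euclidean Jordan algebras; Adjustable robust optimization

**Abstract.** The S-lemma holds for any number of separable quadratic inequalities if at most one function has a linear term. We ask how large a family of Hessians can have this property, with one or more linear terms. Let $L$ be a linear space of symmetric $q\times q$ matrices that contains a positive definite matrix. Suppose that the S-lemma holds for all strictly feasible systems with Hessians in $L$ and at most $\ell\ge1$ non-homogeneous functions. We prove that $q\ge 2\dim L+(\ell-2)D$, where $D$ is the degree of the boundary of the positive semidefinite cone in $L$. Equality holds exactly for an explicit list of Euclidean Jordan algebras, up to congruence. For $\ell=1$, the diagonal matrices form the unique largest space up to congruence, and a sharp stability theorem holds. For $\ell=2$, we obtain $\dim L\le q/2$ and all cases of equality. For fixed $\ell\ge3$, the largest dimension is $q/2-O(\sqrt q)$. We give an application to adjustable robust optimization with inexact data.

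## 1. Introduction

Exact reformulations of adjustable robust optimization (ARO) problems with quadratic decision rules usually rest on a form of the S-lemma. To handle inexactly revealed data, Jeyakumar et al. (2021) proved such a lemma for arbitrarily many quadratic inequalities. They imposed two restrictions: the Hessians are simultaneously diagonalizable, and at most one function is *non-homogeneous*, that is, has a nonzero linear term. Their Example 2.1 shows that two non-homogeneous functions can be too many. This paper determines the trade-off between the two restrictions.

Let $L$ be a linear subspace of the space $S^q$ of real symmetric $q\times q$ matrices, and let $\ell\ge1$. Consider finitely many functions $f,g_1,\dots,g_r$ of the form
$$z\mapsto z^TWz+u^Tz+\beta,\qquad W\in L,\ u\in\mathbb R^q,\ \beta\in\mathbb R,\tag{1}$$
of which at most $\ell$ are non-homogeneous. We say that $L$ has **property $(S_\ell)$** if the following holds for every such system with a point $\bar z$ satisfying $g_i(\bar z)<0$ for all $i$:
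$$\big[\,g_i(z)\le0\ \forall i\ \Rightarrow\ f(z)\ge0\,\big]\quad\Longrightarrow\quad\exists\lambda\in\mathbb R^r_+:\ f+\sum_i\lambda_ig_i\ge0\ \text{ on }\mathbb R^q.\tag{2}$$
The property is invariant under congruence, $L\mapsto U^TLU$ with $U$ invertible. **Throughout, $L$ is assumed to contain a positive definite matrix.** This is automatic if one of the constraints defines an ellipsoid. We write $L_+=\{W\in L:W\succeq0\}$, and $D(L)$ for the least degree of a nonzero polynomial on $L$ that vanishes on $\partial L_+$.

Many sufficient conditions for (2) are known. They use diagonalizability (Ben-Tal and den Hertog, 2014), complex structure (Beck and Eldar, 2006), matrix variables (Beck, 2007), or eigenvalues of high multiplicity (Jeyakumar and Li, 2014; Wang and Kılınç-Karzan, 2022). Wang and Kılınç-Karzan (2024) characterize convex hull exactness of a given problem, under definiteness and facial exposedness assumptions, by the existence of a rounding direction at each point of the relaxation outside the original epigraph. For homogeneous systems, Faybusovich (2006) derives convexity theorems from a given Jordan algebra, while Gutkin et al. (2004) and Chandrasekaran et al. (2025) use eigenvalues that do not cross. To our knowledge, the size and structure of the largest admissible families of Hessians have not been studied.

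Our contributions are as follows.

(i) We prove that $(S_\ell)$ implies
$$q\ \ge\ 2\dim L+(\ell-2)D(L),$$
and we classify the cases of equality (Theorem 3.1). They are direct sums of real, complex and quaternionic matrix algebras and of Clifford systems. The Jordan structure is a conclusion here, not an assumption. The proof starts from a reformulation of $(S_\ell)$ in terms of the factors of the determinant on $L$ (Theorem 2.1).

(ii) We deduce that the theorem of Jeyakumar et al. (2021) is extremal and stable (Corollary 3.1). A space with $(S_1)$ has dimension at most $q$. If its dimension is $q-k$, then it is separable in at least $q-4k$ variables, and the constant 4 is best possible. A second non-homogeneous function halves the largest dimension. Any fixed number of further ones costs only $O(\sqrt q)$ more.

(iii) We apply one of the extremal spaces to ARO when the true data, the estimate and the estimation error are all confined to balls. Separable rules whose quadratic coefficients are tied in groups of at least two have an exact reformulation with $3\times3$ semidefinite blocks. Without tying, this reformulation can fail.

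Section 2 gives the criterion for $(S_\ell)$. Section 3 proves the bound and the classification. Section 4 treats ARO, and Section 5 concludes.

## 2. Generalized S-lemma for a space of Hessians

After a congruence we may assume that $I\in L$, and we do so in all proofs. Put $m=\dim L$. Factor the determinant, as a polynomial on $L$, into pairwise non-proportional real irreducible forms:
$$\det W=c\prod_jp_j(W)^{d_j},\qquad D_j=\deg p_j .$$
Each $p_j(W-tI)$ has $D_j$ real roots in $t$, counted with multiplicity.

Call $W\in L$ *simple* if $\prod_jp_j(W-tI)$ has distinct roots. The product is square-free, so its discriminant in $t$ is a nonzero polynomial in $W$. Simple matrices therefore form an open dense set, which is invariant under adding multiples of $I$. Since $\partial L_+=\{W-\theta_{\min}(W)I:W\in L\}$, where $\theta_{\min}$ is the smallest eigenvalue, they are also dense in $\partial L_+$. Call $p_j$ *bounding* if it vanishes at a simple point of $\partial L_+$. It then vanishes on a neighbourhood of that point in $\partial L_+$.

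Let $W$ be simple, with distinct eigenvalues $\theta_1<\theta_2<\cdots$ and eigenprojections $\Pi_i$. Each $\theta_i$ is a root of exactly one $p_j(W-tI)$ and has multiplicity $d_j$. We then say that $\theta_i$ *belongs to* $p_j$. Near $W$, both $\theta_i$ and $\Pi_i$ are analytic functions on $L$. Let $e_i(V)$ and $H_i(V)$ be the first and second derivatives of $\theta_i$ in the direction $V\in L$, and put
$$\rho_i(W)=\dim\{V\Pi_i:\ V\in L,\ e_i(V)=0\}.$$
Let $\delta_j$ be the maximum of $\rho_i(W)$ over all simple $W$ and all $\theta_i$ belonging to $p_j$. The *index* of $L$ is
$$\iota(L)=\min\{d_j-\delta_j:\ p_j\text{ is bounding}\}.$$

**Lemma 2.1.** ***(Eigenvalues at simple points)*** *Let $W$ be simple and let $R_i=\sum_{k\ne i}(\theta_k-\theta_i)^{-1}\Pi_k$.*

(a) *For all $V\in L$,*
$$\Pi_iV\Pi_i=e_i(V)\Pi_i,\qquad \Pi_iVR_iV\Pi_i=-\tfrac12H_i(V)\Pi_i.\tag{3}$$

(b) *We have $\operatorname{rank}H_i\le\rho_i(W)$, with equality for $i=1$. For each nonzero $k$ in the range of $\Pi_1$, the space $\{Vk:V\in L,\ e_1(V)=0\}$ has dimension $\rho_1(W)$.*

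(c) *Each bounding $p_j$ vanishes at a simple $M\in\partial L_+$ with $\rho_1(M)=\delta_j$. Moreover, $D(L)$ is the sum of the degrees of the bounding factors.*

**Proof.** (a) Differentiating $(W+tV-\theta_i(t)I)\Pi_i(t)=0$ once and twice at $t=0$ gives
$$(V-e_i(V)I)\Pi_i+(W-\theta_iI)\Pi_i'=0,$$
$$-H_i(V)\Pi_i+2(V-e_i(V)I)\Pi_i'+(W-\theta_iI)\Pi_i''=0.$$
The first equation yields the first identity in (3), and also $(I-\Pi_i)\Pi_i'=-R_iV\Pi_i$. Multiplying the second equation by $\Pi_i$ on both sides then yields the second identity.

(b) By (3), $H_i$ is a quadratic form in $(V-e_i(V)I)\Pi_i$, so its rank is at most $\rho_i(W)$. The matrix $R_1$ is positive definite on $\ker\Pi_1$. Hence $H_1$ is negative semidefinite, and for $V\in\ker e_1$ it vanishes exactly when $V\Pi_1=0$. This gives equality for $i=1$. If $V\in\ker e_1$ and $Vk=0$, then (3) gives $H_1(V)=0$, and so $V\Pi_1=0$. Thus $V\mapsto Vk$ and $V\mapsto V\Pi_1$ have the same kernel on $\ker e_1$.

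(c) Write the elements of $L$ as $W'+tI$, with $W'$ in a fixed complement of $\mathbb RI$. Then $\partial L_+$ is the graph of a continuous function of $W'$. If a polynomial $g$ is not divisible by $p_j$, the resultant of $g$ and $p_j$ in $t$ is a nonzero polynomial in $W'$. So $g$ and $p_j$ cannot both vanish on a nonempty open piece of $\partial L_+$. Since the product of the bounding factors vanishes on $\partial L_+$, the formula for $D(L)$ follows.

Let $M$ be a simple zero of $p_j$, and let $\Pi$ be the projection onto $\ker M$. Write $\det(tI-M)=t^{d_j}\chi_M(t)$. Then $P(M)=\chi_M(M)$ is a nonzero multiple of $\Pi$, and its entries are fixed polynomials in $M$. The map $V\mapsto VP(M)$ on $L$ has rank $1+\rho_i(M)$, where $\theta_i=0$. By the definition of $\delta_j$, some minor of order $\delta_j+1$ of this map is not divisible by $p_j$. By the preceding paragraph, this minor is nonzero at some simple $M\in\partial L_+$ with $p_j(M)=0$. □

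By (b) and (c), the number $\delta_j$ of a bounding factor is the generic rank of the Gauss map of $\{p_j=0\}$. In other words, it is the dimension of the projective dual variety. We do not need this interpretation below.

The sufficiency part of the next theorem uses rounding directions as in Wang and Kılınç-Karzan (2022, 2024). The reduction of convexity to recession directions goes back to Ramana and Goldman (1994).

**Theorem 2.1.** ***(Generalized S-lemma with $\ell$ non-homogeneous functions)*** *Let $I\in L$ and $\ell\ge1$. The following statements are equivalent.*

(a) *$L$ has property $(S_\ell)$.*

(b) *For every system (1) with at most $\ell$ non-homogeneous functions, the epigraphical set $\{(f(z),g_1(z),\dots,g_r(z)):z\in\mathbb R^q\}+\mathbb R_+^{r+1}$ is convex.*

(c) $\iota(L)\ge\ell$.

**Proof.** Define $Q:\mathbb R^q\to L^*$ by $Q(z)(V)=z^TVz$. For a simple $M\in\partial L_+$, write $e_M$ for its functional $e_1$. By (3),
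$$Q(k)=\|k\|^2e_M\quad\text{for all }k\in\ker M.\tag{4}$$
In particular, $e_M(I)=1$ and $e_M(M)=0$.

[(b) ⇒ (a)] This is the separation argument of Jeyakumar et al. (2021, Lemma 2.1), which states that (2) holds for every strictly feasible system with a convex epigraphical set.

[(c) ⇒ (b)] Fix $u_1,\dots,u_\ell\in\mathbb R^q$ and put
$$\Omega=\{(Q(z),v):\ z\in\mathbb R^q,\ v_i\ge u_i^Tz,\ i=1,\dots,\ell\}.$$
Each epigraphical set in (b) is an affine image of such a set plus an orthant. It therefore suffices to show that $\Omega$ is convex. The set $\Omega$ is closed, because $Q(z)(I)=\|z\|^2$.

Let $E$ be the closure of the set of all $e_M$. It is a compact subset of $\{e:e(I)=1\}$, so it generates a closed convex cone. We claim that this cone contains every $Q(k)$. By separation, it suffices to show that $W\succeq0$ whenever $W\in L$ and $e(W)\ge0$ for all $e\in E$. Take simple boundary points $M_n\to W-\theta_{\min}(W)I$. Since $e_{M_n}(M_n)=0$, we have $e_{M_n}(W)\to\theta_{\min}(W)$, and the claim follows.

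Next, for every $z$ and every $e\in E$ there is a unit vector $k$ with
$$Q(k)=e,\qquad z^TVk=(z^Tk)\,e(V)\quad\forall V\in L,\qquad u_i^Tk=0\quad(i\ge2).\tag{5}$$
By compactness, it is enough to prove this for $e=e_M$. We look for $k$ in $\ker M$, so that the first condition holds by (4). The second says that $z^TVk=0$ for all $V\in\ker e_M$, which amounts to at most $\rho_1(M)$ linear equations. By (c), $\dim\ker M>\rho_1(M)+\ell-1$, so a nonzero solution exists.

By (5), $Q(z+tk)=Q(z)+(t^2+2t\,z^Tk)e$. For $s>0$, the equation $t^2+2t\,z^Tk=s$ has one root of each sign. Choose a root with $t\,u_1^Tk\le0$. This shows that $\Omega+(se,0)\subseteq\Omega$. By the claim, $\Omega+(Q(k),0)\subseteq\Omega$ for every $k\in\mathbb R^q$.

Finally, the midpoint of two points of $\Omega$ that arise from $z+k$ and $z-k$ has the form $(Q(z)+Q(k),v)$ with $v_i\ge u_i^Tz$. It therefore lies in $\Omega$. A closed midpoint-convex set is convex.

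[(a) ⇒ (c)] Suppose that $\iota(L)<\ell$. By Lemma 2.1(c), there is a simple $M\in\partial L_+$ with $\dim\ker M\le\rho+\ell-1$, where $\rho=\rho_1(M)$. Put $e=e_M$. Choose $u_1,\dots,u_{\ell-1}$ so that
$$N_0=\{k\in\ker M:\ u_i^Tk=0\ \forall i\}$$
has dimension at most $\rho$.

By Lemma 2.1(b), for each unit $k\in N_0$, the vectors $z$ with $z^TVk=0$ for all $V\in\ker e$ form a subspace of dimension $q-\rho$. The union of these subspaces over the unit sphere of $N_0$ is semialgebraic of dimension at most $q-1$. Choose $z_0$ outside this union.

Describe the segment $[Q(z_0),Q(z_0)+e]$ in $L^*$ by finitely many linear inequalities, including $y(I)\le\|z_0\|^2+1$. Substituting $y=Q(z)$ gives quadratic constraints without linear terms. Append the $\ell-1$ constraints $u_i^T(z-z_0)\le0$. Write the whole system as $g_i\le0$, and let $S$ be its feasible set, which is compact and contains $z_0$. Put
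$$f_0(z)=(z-z_0)^TM(z-z_0)+\sum_{i<\ell}u_i^T(z_0-z),\qquad s(z)=\|z\|^2-\|z_0\|^2 .$$
On $S$ we have $f_0\ge0$, $0\le s\le1$ and $Q(z)=Q(z_0)+s(z)e$.

If $z\in S$ and $f_0(z)=0$, then $k=z-z_0\in N_0$. By (4), $z_0^TVk=0$ for all $V\in\ker e$, so $k=0$ by the choice of $z_0$. Hence there is $\tau>0$ such that $f_0\ge\tau$ on $S\cap\{s\ge\frac12\}$. The function
$$f=f_0-\tau s+\tfrac34\tau$$
is then at least $\tau/4$ on $S$. By compactness, $f\ge0$ on $\{z:g_i(z)\le\varepsilon\ \forall i\}$ for some $\varepsilon>0$.

The system $f,\ g_i-\varepsilon$ has at most $\ell$ non-homogeneous functions and is strictly feasible at $z_0$. Take a unit vector $k\in\ker M$ and average over the two points $z_0\pm k$. The average of $Q$ is $Q(z_0)+e$, so every $g_i-\varepsilon$ has a negative average. The average of $f$ is $-\tau/4$. No multipliers as in (2) can therefore exist. □

For the diagonal matrices, all $d_j=1$ and all $\delta_j=0$, so the index is exactly one. This accounts for both Theorem 2.1 and Example 2.1 of Jeyakumar et al. (2021).

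## 3. Sharp dimension bounds and extremal spaces

We first bound $\dim L$ in terms of the bounding factors alone.

**Lemma 3.1.** ***(Inertia bound)*** *Let $I\in L$. Then*
$$2\dim L\ \le\sum_{p_j\ \mathrm{bounding}}D_j(\delta_j+2).\tag{6}$$
*If equality holds and every factor is bounding, then $W^2\in L$ for all $W\in L$.*

**Proof.** Let $h$ be the product of the $p_j^{d_j}$ over the bounding factors. Let $\sigma_1(W)$ and $\sigma_2(W)$ be the sum and the sum of squares of the roots of $h(W-tI)$, counted with multiplicity. By Newton's identities, $\sigma_1$ is a linear form and $\sigma_2$ is a quadratic form on $L$. Since $h$ is homogeneous and vanishes on $\partial L_+$, the smallest and the largest eigenvalue of $W$ are both among these roots. So $\sigma_2$ is positive definite.

Fix a simple $W$. Below, $i$ runs over the $D=D(L)$ eigenvalues that belong to bounding factors, and $n_i$ is the multiplicity of $\theta_i$. Differentiating $\sigma_1=\sum n_i\theta_i$ and $\sigma_2=\sum n_i\theta_i^2$ twice gives
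$$\sum_in_iH_i=0,\qquad G(V):=\sum_in_i\theta_iH_i(V)=\sigma_2(V)-\sum_in_ie_i(V)^2.\tag{7}$$
Thus $G=\sum_in_i(\theta_i-c)H_i$ for every real $c$.

Let $\nu_+$ and $\nu_-$ denote the positive and negative indices of inertia. Recall that $\nu_+$ is subadditive. Taking $c$ below all the $\theta_i$ gives $\nu_+(G)\le\sum_i\nu_+(H_i)$. Taking $c$ above all of them gives $\nu_+(G)\le\sum_i\nu_-(H_i)$. Adding these and using Lemma 2.1(b), we obtain
$$2\nu_+(G)\le\sum_i\operatorname{rank}H_i\le\sum_{p_j\ \mathrm{bounding}}D_j\delta_j.\tag{8}$$
By (7), $G$ is positive definite on $\bigcap_i\ker e_i$. Hence $\nu_+(G)\ge m-D$, which proves (6).

Now suppose that every factor is bounding. Then $\sigma_2(V)=\operatorname{tr}V^2$. By (3), the orthogonal projection of $V$ onto $\mathcal A=\operatorname{span}\{\Pi_1,\dots,\Pi_D\}$ is $\sum_ie_i(V)\Pi_i$. So $G(V)$ is the squared Frobenius distance from $V$ to $\mathcal A$, and
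$$\nu_+(G)=m-\dim(L\cap\mathcal A).$$
If equality holds in (6), then (8) gives $\nu_+(G)\le m-D$. This forces $\mathcal A\subseteq L$, and so $W^2\in L$. Simple matrices are dense, so the same holds for every $W\in L$. □

**Remark 3.1.** With a single bounding factor, (6) is a case of Segre's inequality between the degree of a hypersurface with nonvanishing Hessian and the dimension of its dual (Segre, 1951; Zak, 2004). The inertia argument handles several factors at once, and it yields the Jordan structure in the case of equality.

We now describe the building blocks of the extremal spaces.

- **Matrix blocks $\mathcal H_n(\mathbb F,k)$.** Here $\mathbb F$ is $\mathbb R$, $\mathbb C$ or $\mathbb H$, and $a=\dim_{\mathbb R}\mathbb F$. The block consists of the forms $Z\mapsto\operatorname{Re}\operatorname{tr}(Z^*AZ)$ on $\mathbb F^{n\times k}$, with $A$ Hermitian of order $n$. Put $d=ak$. For $n=1$ we take $\mathbb F=\mathbb R$.
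- **Clifford blocks $\mathcal C(a,d)$, $a\ge1$.** Such a block is the span of $I$ and $a+1$ pairwise anticommuting symmetric involutions of $\mathbb R^{2d}$. Put $n=2$. A block exists exactly when $a$ is at most the Hurwitz–Radon number of $d$. This number is $8b+2^c$ when $d$ is an odd multiple of $2^{4b+c}$ with $0\le c\le3$.

We use the following classical facts (Jordan et al., 1934; Clerc, 1992; Faraut and Korányi, 1994). A subspace of $S^q$ that contains $I$ and is closed under squaring is a Euclidean Jordan algebra. In suitable orthonormal coordinates it is a direct sum of the blocks above, and every such sum is closed under squaring. Each block is a simple algebra of rank $n$ and dimension $n+an(n-1)/2$, acting on $\mathbb R^{nd}$. Its determinant is the $d$th power of an irreducible form of degree $n$. The Peirce $\frac12$-space of a primitive idempotent has dimension $a(n-1)$.

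For such a direct sum $L$, every factor is bounding, since the smallest eigenvalue of a simple matrix can be placed in any block. The eigenprojections $\Pi_i$ of a simple matrix are primitive idempotents. The kernel of $V\mapsto V\Pi_i$ is the Peirce $0$-space, so $\rho_i=a(n-1)$. Consequently,
$$\iota(L)=\min_{\text{blocks}}\big(d-a(n-1)\big),\qquad D(L)=\sum_{\text{blocks}}n.\tag{9}$$

**Theorem 3.1.** ***(Sharp bound and classification)*** *Let $\ell\ge1$, and let $L\subseteq S^q$ contain a positive definite matrix. If $L$ has property $(S_\ell)$, then*
$$q\ \ge\ 2\dim L+(\ell-2)D(L).\tag{10}$$
*Moreover, the following statements are equivalent.*

(a) *$L$ has property $(S_\ell)$, and equality holds in (10).*

(b) *$L$ is congruent to a direct sum of matrix blocks $\mathcal H_n(\mathbb F,k)$ with $a(k-n+1)=\ell$ and Clifford blocks $\mathcal C(a,a+\ell)$.*

**Proof.** Assume $(S_\ell)$. By Theorem 2.1, $d_j\ge\delta_j+\ell$ for every bounding factor. Together with Lemma 3.1, this gives
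$$q=\sum_jD_jd_j\ \ge\sum_{\mathrm{bounding}}D_jd_j\ \ge\sum_{\mathrm{bounding}}D_j(\delta_j+\ell)\ \ge\ 2m+(\ell-2)D(L).$$

[(a) ⇒ (b)] All three inequalities are equalities. So every factor is bounding, $d_j=\delta_j+\ell$ for all $j$, and equality holds in (6). By Lemma 3.1, $L$ is closed under squaring. It is therefore a direct sum of blocks, each with $d=a(n-1)+\ell$. This is statement (b).

[(b) ⇒ (a)] Each block has $d=a(n-1)+\ell$. Property $(S_\ell)$ follows from (9) and Theorem 2.1. Each block also satisfies
$$nd=2\big(n+an(n-1)/2\big)+(\ell-2)n.$$
Summing over the blocks gives equality in (10). □

**Corollary 3.1.** ***(The largest spaces)*** *Let $L\subseteq S^q$ contain a positive definite matrix.*

(a) *If $L$ has $(S_1)$, then $\dim L\le q$. Equality holds exactly when $L$ is congruent to the space of all diagonal matrices. More generally, suppose that $\dim L=q-k$ with $4k\le q$. Then, after one congruence, every matrix in $L$ is the direct sum of a diagonal matrix of order $q-4k$ and a matrix of order $4k$. The order $q-4k$ cannot be increased in general.*

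(b) *If $L$ has $(S_2)$, then $\dim L\le q/2$. The spaces with $(S_2)$ and $\dim L=q/2$ are exactly those congruent to a direct sum of blocks*
$$\mathcal H_n(\mathbb R,n+1)\ \ (n\ge1),\qquad \mathcal H_n(\mathbb C,n)\ \ (n\ge2),\qquad \mathcal C(6,8).$$

(c) *For fixed $\ell\ge3$ and $q\to\infty$, the largest dimension of such an $L$ with $(S_\ell)$ is $q/2-O(\sqrt q)$. It is less than $q/2$.*

**Proof.** (a) Let $\kappa$ be the number of bounding factors with $\delta_j=0$. Take a simple boundary point $M$ at which such a factor vanishes. Since $\rho_1(M)=0$, we have $V\Pi_1=e_M(V)\Pi_1$ for all $V\in L$. Thus $\ker M$ consists of common eigenvectors of $L$, and the linear form $e_M$ divides the determinant. It vanishes at $M$, so it is proportional to $p_j$, and $D_j=1$. Different factors give different eigenvalue functionals, and hence orthogonal eigenvectors. So $L$ splits off a diagonal part of order $\kappa\le q$.

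For each of these $\kappa$ factors, $\delta_j+2=2\le\frac32d_j+\frac12$. For every other bounding factor, $\delta_j\ge1$, and Theorem 2.1 gives
$$\delta_j+2\le\tfrac32(\delta_j+1)\le\tfrac32d_j .$$
Substituting in (6) yields $\kappa\ge4m-3q$. This proves $m\le q$ and the stated splitting. The case $k=0$ gives the statement on equality.

For sharpness, take the direct sum of $q-4k$ copies of $\mathcal H_1(\mathbb R,1)$ and $k$ copies of $\mathcal H_2(\mathbb R,2)$. It has $(S_1)$ and dimension $q-k$. Its determinant has only $q-4k$ linear factors, counted with multiplicity, so no larger diagonal part splits off.

(b) Apply Theorem 3.1 with $\ell=2$. The equation $a(k-n+1)=2$ gives the two series of matrix blocks. The Hurwitz–Radon number of $a+2$ is at least $a$ only for $a=1,2,6$. The first two cases are $\mathcal H_2(\mathbb R,3)$ and $\mathcal H_2(\mathbb C,2)$.

(c) The upper bound follows from (10). For the lower bound, take the largest $n$ with $n(n+\ell-1)\le q-\ell$. Use the block $\mathcal H_n(\mathbb R,n+\ell-1)$, together with the multiples of the identity on the remaining variables, of which there are at least $\ell$. By (9), the index is at least $\ell$. The dimension is $n(n+1)/2+1=q/2-O(\sqrt q)$. □

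**Example 3.1. (An extremal space without repeated blocks)** The space $\mathcal C(7,8)\subset S^{16}$ has dimension nine and index one. So (2) holds for any number of strictly feasible constraints with Hessians in this space, if at most one function is non-homogeneous. The cone $L_+$ is a Lorentz cone, and the eight involutions generate all real $16\times16$ matrices. The space is thus neither diagonalizable nor of repeated-block form. Adding a ninth involution gives $\mathcal C(8,8)$, which has index zero, and $(S_1)$ fails.

## 4. Exact SDP reformulations for AROs with inexact data

Jeyakumar et al. (2021) consider constraints $A(z)x+By(\hat z)\le d(z)$, with $A(\cdot)$ and $d(\cdot)$ affine. The decision rule $y$ is a separable quadratic function of an estimate $\hat z$ of the true data $z$. Their uncertainty set bounds $\hat z$ and $z-\hat z$, whereas the model of de Ruiter et al. (2017) also bounds $z$. We restore this bound. After moving the common centre to the origin, the uncertainty set is
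$$\mathcal Z_0=\{(z,\hat z)\in\mathbb R^q\times\mathbb R^q:\ \|\hat z\|\le\gamma_1,\ \|z-\hat z\|\le\gamma_2,\ \|z\|\le\gamma_3\},\qquad\gamma_i>0.$$
Each robust constraint takes the form
$$\sum_{j=1}^q\big(\xi_j\hat z_j^2+b_j\hat z_j+c_jz_j\big)+\alpha\ge0\quad\text{for all }(z,\hat z)\in\mathcal Z_0,\tag{11}$$
where $(\xi,b,c,\alpha)$ is affine in $x$ and in the coefficients of the rule. The Hessians are no longer simultaneously diagonalizable in general, but the matrix blocks of Section 3 apply.

**Theorem 4.1.** *Partition $\{1,\dots,q\}$ into groups of size at least two, and suppose that $\xi_j$ is constant on each group. Then (11) holds if and only if there exist $\lambda\in\mathbb R^3_+$ and $s\in\mathbb R^q$ such that*
$$\sum_js_j+\sum_i\lambda_i\gamma_i^2\le\alpha,\qquad\begin{pmatrix}\xi_j+\lambda_1+\lambda_2&-\lambda_2&b_j/2\\-\lambda_2&\lambda_2+\lambda_3&c_j/2\\b_j/2&c_j/2&s_j\end{pmatrix}\succeq0,\quad j=1,\dots,q.\tag{12}$$

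**Proof.** The Hessians of (11) and of the three squared norms lie in the direct sum of the blocks $\mathcal H_2(\mathbb R,k)$, where $k$ runs over the group sizes. By (9), its index is $\min k-1\ge1$. Only the function in (11) can be non-homogeneous, and the origin is strictly feasible. By Theorem 2.1, (11) is equivalent to nonnegativity of the Lagrangian for some $\lambda\ge0$. The Lagrangian is a constant plus a sum of quadratics in the separate pairs $(\hat z_j,z_j)$. Bounding the $j$th of these below by $-s_j$ gives (12). □

So any separable rule whose quadratic coefficients are tied on such groups gives an exact semidefinite program. The linear coefficients remain free.

**Example 4.1. (Failure without tying)** Let $\gamma_1=\gamma_2=\gamma_3=1$, and consider
$$\alpha-\hat z_1^2-\sqrt3\,(2z_1-\hat z_1)\ge0\quad\text{on }\mathcal Z_0 .$$
On $\mathcal Z_0$ we have $\|2z-\hat z\|^2=2\|z\|^2+2\|z-\hat z\|^2-\|\hat z\|^2\le4-\|\hat z\|^2$. Hence
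$$\hat z_1^2+\sqrt3\,(2z_1-\hat z_1)\le\|\hat z\|^2+\sqrt{3(4-\|\hat z\|^2)}\le4 .$$
Let $v$ be the first coordinate vector. Equality throughout would require $\hat z=\pm v$, $z=\frac12(\sqrt3\pm1)v$ and $\|z\|=1$, which is impossible. By compactness, the constraint holds for some $\alpha<4$. However, each of the three squared norms has average one over the two points just listed. Averaging the Lagrangian over these points shows that (12) forces $\alpha\ge4$.

## 5. Conclusion and outlook

For spaces of Hessians containing a positive definite matrix, we have proved a sharp inequality linking the number of variables, the dimension of the space and the number of non-homogeneous functions that the S-lemma tolerates. Its cases of equality are Euclidean Jordan algebras. Up to congruence, separable systems form the unique largest class for one non-homogeneous function. For two, non-commutative classes attain the largest dimension as well.

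Three questions remain open: the exact largest dimension for $\ell\ge3$, the case of spaces without a positive definite matrix, and whether (11) with untied coefficients has some other exact semidefinite reformulation.
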